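\documentclass[11pt]{amsart}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Rd}{\mathcal{R}}
\newcommand{\scalar}[2]{\langle #1 , #2\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[The classical capacity of UBM]{The classical capacity of unitary Brownian motion on symmetric tensors}
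\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Brownian motion on the unitary group $\mathcal U_N$, acting collectively on $k$ bosons, defines a quantum channel; for $N=2$ this is the isotropic depolarization of a spin $k/2$. We compute its classical capacity for all $N$, $k$ and all times. We prove that its Holevo information, and its minimum output R\'enyi entropies of orders $1\leq p\leq 2$, are additive with every finite dimensional channel. The same holds for any mixture of channels which discard some bosons and then clone the remaining ones. The main tool is an entropy inequality for sums of Schur products. As applications, we obtain the capacity of any number of qubits subject to a common Brownian rotation, and a single-letter formula for the energy-constrained capacity of $N$ optical modes with identical loss and thermal noise, Brownian mode mixing and a uniformly random common phase.
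\end{abstract}

\maketitle

\section{Introduction}

An ensemble of random pure states concentrated around a preferred vector carries partial information about that vector. Nechita and Pellegrini \cite{NP13} constructed a natural family of such ensembles: $\pi_t^\psi$ is the law of $U_t\psi$, where $(U_t)$ is a unitary Brownian motion (UBM) on $\C^N$. They computed moments of the coordinates and bounds on average R\'enyi entropies, and the laws of the coordinates were then determined by Demni \cite{Dem14}. These ensembles raise an operational question. How much information survives a Brownian rotation, and is the choice of the preferred vector $\psi$ the best way of encoding it?

To make the question precise, let the same rotation act on $k$ bosons. On the symmetric subspace $\Hs_k$ of $(\C^N)^{\otimes k}$ one obtains the channel
\begin{equation}\label{eq:channel}
\Phi_t^k(\rho)=\E\left[U_t^{\otimes k}\,\rho\,(U_t^{\otimes k})^*\right].
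\end{equation}
It sends the \emph{coherent state} $\psi^{\otimes k}$ to the $k$-th moment of $\pi_t^\psi$. For $N=2$ it is the standard model for a spin $k/2$ in an isotropic fluctuating field, and for the depolarization of $k$ photons \cite{RL13,DM22}. A sender is free to use states which are not coherent, and to entangle different uses of the channel. Since the work of Hastings \cite{Has09}, it is known that such entanglement can increase the rate of communication. The capacity of a given channel is therefore tied to an additivity problem.

Additivity is known for entanglement breaking channels \cite{Sho02} and for their complements, the Hadamard channels \cite{KMNR07,Hol07}, among which are the cloning channels \cite{Bra11}. It is also known for phase-insensitive Gaussian channels \cite{GHG15}. King \cite{Kin03} proved it for the depolarizing channel, which settles the case $k=1$ of \eqref{eq:channel}. Recent work has added the amplitude damping channels \cite{TZBW26,OAI26}, the channels which commute with all diagonal unitaries \cite{Wu26}, and the channels whose input, output or environment is a qubit \cite{AF26,QI26}. For $k\geq2$ and small $t>0$, the channel $\Phi_t^k$ belongs to none of these classes, even for a spin $1$ (Remark \ref{rem:new}).

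We solve the problem for all $N\geq2$, $k\geq1$ and $t\geq0$. We show that the Holevo information of $\Phi_t^k$ is additive with every finite dimensional channel, and that its classical capacity is
\begin{equation}\label{eq:capacity}
C(\Phi_t^k)=\sum_{m=0}^k q_m(t)\log\frac{q_m(t)}{q_m(\infty)},\qquad
q_m(t)=\binom km\,\E\left[|U_t^{11}|^{2m}\left(1-|U_t^{11}|^2\right)^{k-m}\right].
\end{equation}
This rate is achieved by products of coherent states, and above it the probability of correct decoding decays exponentially. As $k\to\infty$, it increases to the relative entropy of $\pi_t^\psi$ with respect to the uniform measure, both taken modulo phases. Additivity also holds for the minimum output R\'enyi entropies of orders $1\leq p\leq2$. We do not treat other orders, nor the non-symmetric representations of $\U_N$ for $N\geq3$.

The proof starts by writing $\Phi_t^k$ as a random loss of particles followed by optimal cloning. For a single use of the channel, the optimality of coherent states then follows from a majorization theorem of Lieb and Solovej \cite{LS16}. For many uses, the difficulty is that the receiver does not know how many particles were lost, and that additivity does not in general pass to mixtures. We overcome it with an entropy inequality for sums of Schur products (Theorem \ref{thm:schur}). The closest earlier inequality is that of Wu \cite{Wu26}, which builds on \cite{TZBW26,OAI26} and concerns one Schur product plus a block diagonal matrix. Ours allows any number of Schur products, and compares their sum with the sum of the ordered spectra of the multipliers. This comparison turns out to be exact for coherent states.

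Section \ref{sec:ubm} establishes the representation by loss and cloning. The entropy inequality is proved in Section \ref{sec:schur}, which can be read independently. Section \ref{sec:main} contains the additivity theorem. In Section \ref{sec:capacities} we derive \eqref{eq:capacity} and the capacities of two related physical models.
\bigskip

We end this introduction with our conventions. Throughout, $N\geq2$, logarithms are natural, and scalar products are antilinear in the first variable. Hilbert spaces are finite dimensional, except in Section \ref{sec:optical}. The symmetric subspace $\Hs_k$ has dimension $d_k=\binom{N+k-1}{k}$, and $P_k$ is the orthogonal projection onto it. For a unit vector $\psi\in\C^N$ we write $\psi^{(k)}=\ketbra{\psi^{\otimes k}}$.

For a matrix $A\geq0$ of any trace, we put $S(A)=-\trace A\log A$ and $\|A\|_p=(\trace A^p)^{1/p}$. For a state, $S_p(\rho)=\frac{p}{1-p}\log\|\rho\|_p$ and $S_1=S$. The same symbols are used for nonnegative vectors. We denote by $\lambda(A)$ the vector of eigenvalues of $A$ in nonincreasing order, padded with zeros when necessary, and by $\prec$ the majorization order. Recall Ky Fan's relation $\lambda(A+A')\prec\lambda(A)+\lambda(A')$. Recall also that $f\prec g$ implies $\|f\|_p\leq\|g\|_p$ for $p\geq1$, as well as $S(f)\geq S(g)$, the latter being strict unless $f$ is a permutation of $g$.

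For a channel $\Psi$, let $S_p^{\min}(\Psi)=\min_\rho S_p(\Psi(\rho))$. With $D$ the relative entropy, the Holevo information of $\Psi$ is \cite{SW01}
\begin{equation}\label{eq:chi}
\chi(\Psi)=\max_{(\theta_a,\rho_a)}\Big[S\Big(\sum_a\theta_a\Psi(\rho_a)\Big)-\sum_a\theta_aS(\Psi(\rho_a))\Big]=\min_\zeta\max_\rho D(\Psi(\rho)\|\zeta),
\end{equation}
where the first maximum is over finite ensembles and $\zeta,\rho$ are states. The classical capacity is $C(\Psi)=\lim_n\frac1n\chi(\Psi^{\otimes n})$, by \cite{Hol98,SW97}.

\section{Unitary Brownian Motion on Symmetric Tensors}\label{sec:ubm}

In this section we describe the channels $\Phi_t^k$ in terms of two elementary operations, and we collect the facts about these operations that are needed later.

\subsection{Definition}

We keep the normalization of \cite{NP13}. Let $(H_t)$ be the Brownian motion on $N\times N$ Hermitian matrices with brackets $dH_t^{\alpha\beta}\,dH_t^{\alpha'\beta'}=\delta_{\alpha\beta'}\delta_{\beta\alpha'}\,dt/N$. The UBM is the solution of the It\^o equation
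\[
dU_t=i(dH_t)U_t-\tfrac12U_t\,dt,\qquad U_0=I .
\]
The \emph{Brownian channel} $\Phi_t^k$ is the map \eqref{eq:channel}, acting on operators on $\Hs_k$. In particular,
\[
\Phi_t^k(\psi^{(k)})=\int\phi^{(k)}\,d\pi_t^\psi(\phi).
\]

\subsection{Loss, cloning and the Markov generator}

For $j\leq k$, let $\Rd_{k\to j}$ be the partial trace over $k-j$ particles, which is a channel from $\Hs_k$ to $\Hs_j$. For $j\leq l$, the optimal cloning channel \cite{Wer98} from $\Hs_j$ to $\Hs_l$ is
\[
\Cl_{j\to l}(\rho)=\frac{d_j}{d_l}\,P_l\big(\rho\otimes I^{\otimes(l-j)}\big)P_l .
\]
Both maps intertwine the actions of $\U_N$, so they send maximally mixed states to maximally mixed states. They satisfy $\Rd_{j\to i}\Rd_{k\to j}=\Rd_{k\to i}$ and $\Cl_{j\to l}\Cl_{i\to j}=\Cl_{i\to l}$. In terms of the creation operators $a_\alpha^*\xi=\sqrt k\,P_k(\xi\otimes e_\alpha)$, $\xi\in\Hs_{k-1}$, we have
\begin{equation}\label{eq:onestep}
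\Rd_{k\to k-1}(\rho)=\frac1k\sum_{\alpha=1}^Na_\alpha\rho\,a_\alpha^*,\qquad
\Cl_{k-1\to k}(\rho)=\frac1{N+k-1}\sum_{\alpha=1}^Na_\alpha^*\rho\,a_\alpha .
\end{equation}

The moment formulas of \cite{NP13} involve the rates
\[
\Lambda_j=j+\frac{j(j-1)}N .
\]
Consider the pure death process which jumps from $j$ to $j-1$ at rate $\Lambda_j$. The probability that it goes from $k$ to $j$ in time $t$ is
\begin{equation}\label{eq:weights}
w_{k,j}(t)=\Lambda_{j+1}\cdots\Lambda_k\sum_{n=j}^k\frac{e^{-\Lambda_nt}}{\prod_{j\leq i\leq k,\ i\neq n}(\Lambda_i-\Lambda_n)},\qquad 0\leq j\leq k,
\end{equation}
and it is positive for $t>0$. In population genetics, this process counts the lines of descent of a Wright--Fisher diffusion \cite{Gri80,Tav84}. The following proposition is an operator counterpart of that description.

\begin{prop}\label{prop:death}
For all $k\geq0$ and $t\geq0$,
\[
\Phi_t^k=\sum_{j=0}^kw_{k,j}(t)\,\Cl_{j\to k}\Rd_{k\to j}.
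\]
\end{prop}

\begin{proof}
Let $W_t$ be the restriction of $U_t^{\otimes k}$ to $\Hs_k$. The bracket $dH_t\otimes dH_t$ is $dt/N$ times the flip operator, and every flip acts as the identity on $\Hs_k$. It\^o's formula thus gives
\[
dW_t=i\sum_{\alpha,\beta}dH_t^{\alpha\beta}\,a_\alpha^*a_\beta W_t-\tfrac12\Lambda_kW_t\,dt .
\]
Applying it again to $W_t\rho W_t^*$ and taking expectations, we find $\Phi_t^k=e^{t\mathcal L_k}$, where $\mathcal L_0=0$ and, by \eqref{eq:onestep},
\begin{equation}\label{eq:generator}
\mathcal L_k(\rho)=\frac1N\sum_{\alpha,\beta}a_\alpha^*a_\beta\,\rho\,a_\beta^*a_\alpha-\Lambda_k\rho
=\Lambda_k\big(\Cl_{k-1\to k}\Rd_{k\to k-1}-\id\big)(\rho).
\end{equation}
The covariance of cloning implies
\begin{equation}\label{eq:intertwine}
\Phi_t^k\,\Cl_{j\to k}=\Cl_{j\to k}\,\Phi_t^j,\qquad \mathcal L_k\,\Cl_{j\to k}=\Cl_{j\to k}\,\mathcal L_j .
\end{equation}
Hence the maps $\mathcal D_j=\Cl_{j\to k}\Rd_{k\to j}$ satisfy $\mathcal L_k\mathcal D_j=\Lambda_j(\mathcal D_{j-1}-\mathcal D_j)$ for $j\geq1$, and $\mathcal L_k\mathcal D_0=0$. The forward equations of the death process are $w_{k,j}'=\Lambda_{j+1}w_{k,j+1}-\Lambda_jw_{k,j}$, with $w_{k,k+1}=0$. They show that $Y_t=\sum_jw_{k,j}(t)\mathcal D_j$ solves $Y_t'=\mathcal L_kY_t$. Since $Y_0=\id$, we have $Y_t=\Phi_t^k$.
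\end{proof}

The particular values of the weights play no role in the additivity theorem, so we work with the following larger family.

\begin{defn}
A \emph{loss--cloning channel} from $\Hs_k$ to $\Hs_l$ is a channel of the form
\begin{equation}\label{eq:LC}
\Phi=\sum_{j=0}^{\min(k,l)}w_j\,\Cl_{j\to l}\Rd_{k\to j},
\end{equation}
where $(w_j)$ is a probability vector.
\end{defn}

A mixture of this form, with specific weights, was used by Chiribella \cite{Chi11} to describe the optimal measure-and-prepare channel.

\subsection{Outputs of coherent states}

Fix a unit vector $\psi$ and let $\hat m$ be the operator on $\Hs_l$ which counts the particles in the state $\psi$. Its eigenvalue $m\in\{0,\ldots,l\}$ has multiplicity $\binom{l-m+N-2}{N-2}$. Averaging $\psi^{(j)}\otimes I^{\otimes(l-j)}$ over the positions of the $j$ projections, we get
\begin{equation}\label{eq:coherent}
\Cl_{j\to l}(\psi^{(j)})=\frac{d_j}{d_l}\binom lj^{-1}\binom{\hat m}{j}.
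\end{equation}
All these operators are nondecreasing functions of $\hat m$. Consequently their ordered spectra add up: for the channel \eqref{eq:LC},
\begin{equation}\label{eq:g}
g:=\lambda\big(\Phi(\psi^{(k)})\big)=\sum_jw_j\,g^j,\qquad\text{where }g^j:=\lambda\big(\Cl_{j\to l}(\psi^{(j)})\big).
\end{equation}
We call $g$ the \emph{coherent spectrum} of $\Phi$. It does not depend on $\psi$. We shall use the following theorem of Lieb and Solovej.

\begin{thm}\label{thm:LS}\cite[Theorem 4.2]{LS16}
For $0\leq j\leq l$ and every state $\tau$ on $\Hs_j$, one has $\lambda(\Cl_{j\to l}(\tau))\prec g^j$.
\end{thm}

\begin{rem}\label{rem:new}
Let $k\geq2$ and $t>0$. Then $d_k\geq3$, and $\Phi_t^k$ has Kraus rank $d_k^2$ because $w_{k,0}(t)>0$. It is not a Hadamard channel, since those have Kraus rank at most the output dimension. For small $t$ it is close to the identity, hence not entanglement breaking. Finally, it does not commute with all the diagonal unitaries of any basis of $\Hs_k$. Indeed, by \eqref{eq:generator} and \eqref{eq:intertwine}, its eigenspace for the eigenvalue $e^{-t}$ consists of the traceless one-body operators. A torus of dimension $d_k-1$ would then act faithfully by automorphisms on $\mathfrak{su}_N$, whose rank is $N-1<d_k-1$.
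\end{rem}

\section{An Entropy Inequality for Sums of Schur Products}\label{sec:schur}

Let $X$ be a finite set and $\K$ a Hilbert space. We view an operator $J$ on $\C^X\otimes\K$ as a matrix of blocks $J(x,y)$ acting on $\K$. If $K$ is a scalar $X\times X$ matrix, the Schur product $K\circ J$ has blocks $K(x,y)J(x,y)$. By Schur's theorem, $K\circ J\geq0$ whenever $K\geq0$ and $J\geq0$. Applying this to $Q$ and to $I-Q$, we see that for every orthogonal projection $Q$ on $\C^X$ and every $J\geq0$,
\begin{equation}\label{eq:dom}
0\leq Q\circ J\leq I\circ J=\bigoplus_{x\in X}J(x,x).
\end{equation}

\begin{thm}\label{thm:schur}
Let $(K_j)$ be a finite family of positive semidefinite $X\times X$ matrices. Let $(J_j)$ be positive semidefinite operators on $\C^X\otimes\K$ whose diagonal blocks $\omega_{j,x}=J_j(x,x)$ have trace one. Put
\[
\sigma=\sum_jK_j\circ J_j,\qquad f=\sum_j\lambda(K_j).
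\]
Then
\begin{equation}\label{eq:schur-S}
S(\sigma)\geq S(f)+\sum_{j,x}K_j(x,x)\,S(\omega_{j,x}),
\end{equation}
and, for $1<p\leq2$,
\begin{equation}\label{eq:schur-p}
\|\sigma\|_p\leq\|f\|_p\,\max_{j,x}\|\omega_{j,x}\|_p .
\end{equation}
\end{thm}

No commutation is assumed. The idea is to cut each $K_j$ into spectral projections and to rebuild $\sigma$ by adding these layers in order of decreasing rank. With this order, the bound \eqref{eq:dom}, which ignores the rank of $Q$, is enough at every step.

\begin{proof}
We may assume that some $K_j$ is nonzero.

\emph{Step 1: ordering the layers.} Choose an ordered eigenbasis of $K_j$ and let $Q_{j,r}$ be the projection onto its first $r$ vectors. Then
\[
K_j=\sum_{r=1}^{|X|}\beta_{j,r}Q_{j,r},\qquad \beta_{j,r}=\lambda_r(K_j)-\lambda_{r+1}(K_j)\geq0,\qquad f_i=\sum_j\sum_{r\geq i}\beta_{j,r}.
\]
Divide $(0,f_1]$ into consecutive half-open intervals, one of length $\beta_{j,r}$ for each pair $(j,r)$, in such a way that $r$ is nonincreasing from left to right. For $u\in(0,f_1]$, let $(j(u),r(u))$ be the label of the interval containing $u$, and put $Q_u=Q_{j(u),r(u)}$. By construction,
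\begin{equation}\label{eq:layers}
\trace Q_u=r(u),\qquad\int_{\{u\,:\,j(u)=j\}}Q_u\,du=K_j .
\end{equation}
The set $\{u:r(u)\geq i\}$ has length $f_i$, and because of the ordering it is equal to $(0,f_i]$. Therefore, for every integrable function $h$,
\begin{equation}\label{eq:count}
\int_0^{f_1}r(u)h(u)\,du=\sum_i\int_0^{f_i}h(u)\,du .
\end{equation}

\emph{Step 2: a block diagonal majorant.} Define
\[
\sigma_u=\int_0^uQ_v\circ J_{j(v)}\,dv,\qquad
\bar\omega_{u,x}=\frac1u\int_0^u\omega_{j(v),x}\,dv,\qquad
\Omega_u=\bigoplus_{x\in X}u\,\bar\omega_{u,x}.
\]
The path $u\mapsto\sigma_u$ is piecewise affine and goes from $0$ to $\sigma_{f_1}=\sigma$. Its derivative $\dot\sigma_u=Q_u\circ J_{j(u)}$ is positive semidefinite, has diagonal blocks $Q_u(x,x)\,\omega_{j(u),x}$, and has trace $r(u)$. Each $\bar\omega_{u,x}$ is a convex combination of the states $\omega_{j,x}$. Integrating \eqref{eq:dom} gives
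\begin{equation}\label{eq:majorant}
0\leq\sigma_u\leq\Omega_u .
\end{equation}

\emph{Step 3: the entropy.} Let $\eps>0$ and $b=\dim\K$. The logarithm is operator monotone and $\dot\sigma_u\geq0$. Hence, away from the endpoints of the intervals, \eqref{eq:majorant} yields
\begin{align*}
\frac{d}{du}S(\sigma_u+\eps I)&=-\trace\big[\dot\sigma_u\log(\sigma_u+\eps I)\big]-r(u)\\
&\geq-\trace\big[\dot\sigma_u\log(\Omega_u+\eps I)\big]-r(u)\\
&=-\sum_xQ_u(x,x)\trace\big[\omega_{j(u),x}\log(u\bar\omega_{u,x}+\eps I)\big]-r(u).
\end{align*}
The last equality holds because $\Omega_u$ is block diagonal. For a state $\omega$ and a matrix $A>0$, the inequality $D(\omega\|A/\trace A)\geq0$ reads $-\trace[\omega\log A]\geq S(\omega)-\log\trace A$. We apply it with $A=u\bar\omega_{u,x}+\eps I$, whose trace $u+\eps b$ does not depend on $x$, and obtain
\[
\frac{d}{du}S(\sigma_u+\eps I)\geq\sum_xQ_u(x,x)\,S(\omega_{j(u),x})-r(u)\big(1+\log(u+\eps b)\big).
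\]
Integrating over $(0,f_1]$ and using \eqref{eq:layers} and \eqref{eq:count}, we get
\[
S(\sigma+\eps I)-S(\eps I)\geq\sum_{j,x}K_j(x,x)S(\omega_{j,x})-\sum_i\int_0^{f_i}\big(1+\log(u+\eps b)\big)\,du .
\]
As $\eps\to0$, the $i$-th integral tends to $f_i\log f_i$. This proves \eqref{eq:schur-S}.

\emph{Step 4: the norms.} Let $1<p\leq2$ and $\nu=\max_{j,x}\|\omega_{j,x}\|_p$, so that also $\|\bar\omega_{u,x}\|_p\leq\nu$. The function $s\mapsto s^{p-1}$ is operator monotone. By \eqref{eq:majorant} and H\"older's inequality,
\[
\frac d{du}\trace\sigma_u^p=p\trace\big[\dot\sigma_u\sigma_u^{p-1}\big]
\leq p\,u^{p-1}\sum_xQ_u(x,x)\trace\big[\omega_{j(u),x}\,\bar\omega_{u,x}^{\,p-1}\big]
\leq p\,u^{p-1}r(u)\,\nu^p .
\]
Integration and \eqref{eq:count} give $\trace\sigma^p\leq\nu^p\sum_if_i^p$, which is \eqref{eq:schur-p}.
\end{proof}

\begin{rem}
When $X$ is a point, \eqref{eq:schur-S} is the concavity of the entropy. With a single summand, it is the known inequality behind the additivity of Hadamard channels \cite{Sho02,KMNR07,Hol07}. With two summands, one of which is block diagonal, \cite[Theorem 3.1]{Wu26} gives the stronger bound in which $S(K_1+K_2)$ replaces $S(f)$. Operator monotonicity of the logarithm also appears there, in the treatment of a rank one case. For general summands such a replacement is impossible, already when $\K=\C$. To see this, take $X=\{1,2\}$ and $K_\pm=\frac14J_\pm$, with $J_\pm=\left(\begin{smallmatrix}1&\pm1\\ \pm1&1\end{smallmatrix}\right)$. Then $\sigma$ is a pure state, whereas $K_++K_-=I/2$.
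\end{rem}

\section{Additivity for Loss--Cloning Channels}\label{sec:main}

We now apply Theorem \ref{thm:schur} to the channels \eqref{eq:LC}. The link is that all the cloning maps with values in $\Hs_l$ become Schur products in one and the same frame of coherent states.

\begin{prop}\label{prop:key}
Let $\Phi$ be a loss--cloning channel from $\Hs_k$ to $\Hs_l$, with coherent spectrum $g$. There is a finite family of operators $M_a\geq0$ on $\Hs_k$, summing to the identity, with the following property. Given a Hilbert space $\K$ and a state $\rho$ on $\Hs_k\otimes\K$, write $\trace_{\Hs_k}[(M_a\otimes I)\rho]=\theta_a\omega_a$, where $\theta_a\geq0$ and $\omega_a$ is a state. Then
\begin{align}
S\big((\Phi\otimes\id)(\rho)\big)&\geq S(g)+\sum_a\theta_aS(\omega_a),\label{eq:key-S}\\
\big\|(\Phi\otimes\id)(\rho)\big\|_p&\leq\|g\|_p\max_{a\,:\,\theta_a>0}\|\omega_a\|_p,\qquad1<p\leq2.\label{eq:key-p}
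\end{align}
\end{prop}

\begin{proof}
We keep only the indices $j$ for which $w_j>0$.

\emph{Step 1: a finite frame.} By Schur's lemma, the uniform average of $x^{(l)}$ over unit vectors $x\in\C^N$ is $P_l/d_l$. By Carath\'eodory's theorem, there are a finite set $X$ of unit vectors and weights $c_x>0$ such that $\sum_xc_xx^{(l)}=P_l/d_l$. Taking partial traces, we get
\begin{equation}\label{eq:design}
d_j\sum_{x\in X}c_x\,x^{(j)}=P_j,\qquad0\leq j\leq l .
\end{equation}
It follows that the map $V:\Hs_l\to\C^X$ defined by $(V\xi)_x=\sqrt{d_lc_x}\,\scalar{x^{\otimes l}}{\xi}$ is an isometry. It also follows that the operators
\[
M_{j,x}=w_jd_jc_x\,P_k\big(x^{(j)}\otimes I^{\otimes(k-j)}\big)P_k
\]
sum to the identity of $\Hs_k$. These are the operators $M_a$, with $a=(j,x)$.

\emph{Step 2: the output as a sum of Schur products.} Let $\rho_j=(\Rd_{k\to j}\otimes\id)(\rho)$ and $\tau_j=\trace_\K\rho_j$. Define
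\[
G_j(x,y)=\big(\langle x^{\otimes j}|\otimes I\big)\,\rho_j\,\big(|y^{\otimes j}\rangle\otimes I\big),\qquad
h_j(x)=\trace G_j(x,x)=\scalar{x^{\otimes j}}{\tau_jx^{\otimes j}}.
\]
The block matrix $G_j$ is positive semidefinite. Moreover $\theta_{j,x}=w_jd_jc_xh_j(x)$ and $G_j(x,x)=h_j(x)\omega_{j,x}$. The operator $\sigma=(V\otimes I)(\Phi\otimes\id)(\rho)(V\otimes I)^*$ has the same nonzero spectrum as $(\Phi\otimes\id)(\rho)$. Since $P_l\,x^{\otimes l}=x^{\otimes l}$, its blocks are
\begin{equation}\label{eq:blocks}
\sigma(x,y)=\sum_jw_jd_j\sqrt{c_xc_y}\,\scalar xy^{l-j}\,G_j(x,y).
\end{equation}
Thus $\sigma=\sum_jK_j\circ J_j$, where
\[
K_j(x,y)=\sqrt{\theta_{j,x}\theta_{j,y}}\,\scalar xy^{l-j},\qquad J_j(x,y)=\frac{G_j(x,y)}{\sqrt{h_j(x)h_j(y)}} .
\]
If $h_j(x)=0$, the row and column $x$ of both $G_j$ and $K_j$ vanish. In that case we set the off-diagonal blocks of $J_j$ in this row and column to zero, and we take for $J_j(x,x)=\omega_{j,x}$ any of the states $\omega_a$ with $\theta_a>0$. In all cases, $K_j\geq0$, $J_j\geq0$, $K_j(x,x)=\theta_{j,x}$ and $J_j(x,x)=\omega_{j,x}$.

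\emph{Step 3: the spectra of the multipliers.} The matrix $K_j$ is the Gram matrix of the vectors $\sqrt{\theta_{j,x}}\,x^{\otimes(l-j)}$. Hence $\lambda(K_j)=w_j\lambda(T_j(\tau_j))$, where $T_j$ is the linear map
\begin{equation}\label{eq:T}
T_j(\tau)=d_j\sum_{x\in X}c_x\scalar{x^{\otimes j}}{\tau x^{\otimes j}}\,x^{(l-j)}.
\end{equation}
We claim that $\lambda(T_j(\tau))\prec g^j$ for every state $\tau$; the argument is the Gram matrix comparison used in \cite{LS16}. If $\tau=\ketbra\xi$ is pure, then $T_j(\tau)=\sum_x\ketbra{v_x}$, with $v_x=\sqrt{d_jc_x}\,\scalar\xi{x^{\otimes j}}\,x^{\otimes(l-j)}$. By the computation leading to \eqref{eq:blocks}, the Gram matrix of the $v_x$ is $V\Cl_{j\to l}(\tau)V^*$. So the claim follows from Theorem \ref{thm:LS}. It extends to mixed states by linearity and Ky Fan's relation.

We have shown that $\lambda(K_j)\prec w_jg^j$. All these vectors are nonincreasing, so the relations can be added, and \eqref{eq:g} gives
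\begin{equation}\label{eq:fg}
f=\sum_j\lambda(K_j)\prec\sum_jw_jg^j=g .
\end{equation}
Therefore $S(f)\geq S(g)$ and $\|f\|_p\leq\|g\|_p$. Theorem \ref{thm:schur} completes the proof.
\end{proof}

We can now state our main result. By Proposition \ref{prop:death}, it applies to the Brownian channels $\Phi_t^k$ for all $N$, $k$ and $t$.

\begin{thm}\label{thm:main}
Let $\Phi$ be a loss--cloning channel from $\Hs_k$ to $\Hs_l$, with weights $(w_j)$ and coherent spectrum $g$. Let $\Psi$ be any finite dimensional quantum channel.
\begin{enumerate}
\item For $1\leq p\leq2$, one has $S_p^{\min}(\Phi)=S_p(g)$ and
\[
S_p^{\min}(\Phi\otimes\Psi)=S_p^{\min}(\Phi)+S_p^{\min}(\Psi).
\]
\item One has $C(\Phi)=\chi(\Phi)=\log d_l-S(g)$, and
\[
\chi(\Phi\otimes\Psi)=\chi(\Phi)+\chi(\Psi),\qquad C(\Phi\otimes\Psi)=C(\Phi)+C(\Psi).
\]
\item Suppose that $l\geq2$ and $w_1>0$, as is the case for $\Phi_t^k$ when $k\geq2$ and $t>0$. Then the inputs of minimum von Neumann output entropy for $\Phi\otimes\Psi$ are exactly the states $\psi^{(k)}\otimes\varrho'$, where $\psi$ is a unit vector and $\varrho'$ is such an input for $\Psi$. In particular, those of $\Phi^{\otimes n}$ are exactly the products of coherent states.
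\end{enumerate}
\end{thm}

\begin{proof}
Let $\varrho$ be an input state of $\Phi\otimes\Psi$, and let $\sigma=(\Phi\otimes\Psi)(\varrho)$. We apply Proposition \ref{prop:key} to $\rho=(\id\otimes\Psi)(\varrho)$. Since
\[
\theta_a\omega_a=\Psi\big(\trace_{\Hs_k}[(M_a\otimes I)\varrho]\big),
\]
every $\omega_a$ with $\theta_a>0$ is an output state of $\Psi$. Moreover, $\sum_a\theta_a\omega_a$ is the second marginal of $\sigma$.

(1) Inequalities \eqref{eq:key-S} and \eqref{eq:key-p} give $S_p(\sigma)\geq S_p(g)+S_p^{\min}(\Psi)$. The product of a coherent state and of a minimizer for $\Psi$ attains this bound. Taking for $\Psi$ the channel on $\C$ identifies $S_p^{\min}(\Phi)$.

(2) Let $\zeta$ attain the minimum in \eqref{eq:chi} for $\Psi$. By \eqref{eq:key-S},
\begin{equation}\label{eq:radius}
\begin{split}
D\big(\sigma\,\big\|\,(P_l/d_l)\otimes\zeta\big)&=\log d_l-S(\sigma)-\sum_a\theta_a\trace[\omega_a\log\zeta]\\
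&\leq\log d_l-S(g)+\sum_a\theta_aD(\omega_a\|\zeta)\leq\log d_l-S(g)+\chi(\Psi).
\end{split}
\end{equation}
Hence $\chi(\Phi\otimes\Psi)\leq\log d_l-S(g)+\chi(\Psi)$. Conversely, take a finite ensemble of coherent states with average $P_k/d_k$. Its average output is $P_l/d_l$, so $\chi(\Phi)\geq\log d_l-S(g)$. Product ensembles give $\chi(\Phi\otimes\Psi)\geq\chi(\Phi)+\chi(\Psi)$, so these three inequalities are equalities. By induction, $\chi(\Phi^{\otimes n}\otimes\Psi^{\otimes n})=n\chi(\Phi)+\chi(\Psi^{\otimes n})$, and the statements on $C$ follow.

(3) Suppose that $\varrho$ is a minimizer. With the notation of the previous proof, $S(\sigma)\geq S(f)+S_1^{\min}(\Psi)$. Together with (1) and \eqref{eq:fg}, this forces $S(f)=S(g)$, hence $f=g$. By \eqref{eq:coherent}, the largest entry of $g^j$ is $d_j/d_l$. Comparing the first entries of $f$ and $g$, we find $\lambda_1(K_j)=w_jd_j/d_l$ for every $j$. In particular, $T_1(\tau_1)$ has a unit eigenvector $\xi\in\Hs_{l-1}$ with eigenvalue $d_1/d_l$. By \eqref{eq:T} and \eqref{eq:design},
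\[
\scalar\xi{T_1(\tau_1)\xi}=\frac{d_1}{d_l}\trace\big[P_l(\tau_1\otimes\ketbra\xi)\big].
\]
So $\psi\otimes\xi$ is symmetric for every unit vector $\psi$ in the support of $\tau_1$. All its one-particle marginals are then equal to $\ketbra\psi$, which means that $\xi$ is proportional to $\psi^{\otimes(l-1)}$. As $l\geq2$, this determines $\psi$ up to a phase, and $\tau_1=\ketbra\psi$. Now $\tau_1$ is the one-particle marginal of $\varrho$. The marginal of $\varrho$ on $\Hs_k$ is therefore the pure state $\psi^{(k)}$, and $\varrho=\psi^{(k)}\otimes\varrho'$. Such a product is a minimizer if and only if $\varrho'$ is a minimizer for $\Psi$.
\end{proof}

\section{Capacities of Channels Generated by Unitary Brownian Motion}\label{sec:capacities}

We first make Theorem \ref{thm:main} explicit for $\Phi_t^k$ and relate it to the measures $\pi_t^\psi$. We then turn to two models in which the input is not confined to a single symmetric subspace. In all of them, the noise is independent from one use of the channel to the next.

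\subsection{The Brownian channel}

\begin{cor}\label{cor:capacity}
For all $k\geq1$ and $t\geq0$, the capacity of $\Phi_t^k$ is given by \eqref{eq:capacity}. With the weights \eqref{eq:weights}, one has
\begin{equation}\label{eq:q}
q_m(\infty)=\frac1{d_k}\binom{k-m+N-2}{N-2},\qquad
\frac{q_m(t)}{q_m(\infty)}=\sum_{j=0}^mw_{k,j}(t)\,d_j\binom mj\binom kj^{-1}.
\end{equation}
The capacity is nondecreasing in $k$, and
\[
\lim_{k\to\infty}C(\Phi_t^k)=D\big(\bar\pi_t^\psi\,\big\|\,\bar\pi_\infty\big),
\]
where $\bar\pi_t^\psi$ and $\bar\pi_\infty$ are the images of $\pi_t^\psi$ and of the uniform measure in the projective space.
\end{cor}

\begin{proof}
Take $\psi=e_1$ and put $z_t=|U_t^{11}|^2$. In the state $(U_t\psi)^{\otimes k}$, the observable $\hat m$ has a binomial law with parameters $k$ and $z_t$. So $q(t)$ is the law of $\hat m$ in the state $\Phi_t^k(\psi^{(k)})$. This state is a function of $\hat m$, given by Proposition \ref{prop:death} and \eqref{eq:coherent}, and it tends to $P_k/d_k$ as $t\to\infty$. This proves \eqref{eq:q}, and shows that $\log d_k-S(g)$ is the sum in \eqref{eq:capacity}.

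Consider infinitely many tosses of a coin with random bias $z_t$, or with random bias $z_\infty=|\scalar\psi\phi|^2$, where $\phi$ is uniform. By exchangeability, the sum in \eqref{eq:capacity} is the relative entropy between the two laws of the first $k$ tosses. It increases with $k$ to the relative entropy between the laws of the whole sequences. The tosses are generated from the bias, and the bias is almost surely a function of the tosses. By data processing in both directions, the limit is the relative entropy between the laws of $z_t$ and $z_\infty$. Finally, $\bar\pi_t^\psi$ and $\bar\pi_\infty$ are both invariant under the stabilizer of $\psi$ \cite[Section 3]{NP13}, which acts transitively on each level set of $|\scalar\psi{\cdot\,}|^2$ in the projective space. They thus have the same conditional laws given this function, and the last claim follows.
\end{proof}

For $k=1$ we recover King's formula for the depolarizing channel with parameter $e^{-t}$. For a spin $1$, that is $N=k=2$, we obtain $C(\Phi_t^2)=\log3-S(g)$, with
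\[
g=\left(\frac13+\frac{e^{-t}}2+\frac{e^{-3t}}6,\ \ \frac13-\frac{e^{-3t}}3,\ \ \frac13-\frac{e^{-t}}2+\frac{e^{-3t}}6\right).
\]

As observed by K\"onig and Wehner \cite{KW09}, additivity for R\'enyi orders close to $1$ yields a strong converse for covariant channels. In our case it takes the following form.

\begin{cor}
Let $\Phi$ be a loss--cloning channel from $\Hs_k$ to $\Hs_l$, with coherent spectrum $g$, and let $1<p\leq2$. Any code for $n$ uses of $\Phi$ with $e^{nR}$ equally likely messages is decoded correctly with probability at most
\[
\exp\Big(-n\,\frac{p-1}p\big(R-\log d_l+S_p(g)\big)\Big).
\]
If $R>C(\Phi)$ and $p$ is close enough to $1$, this bound decays exponentially in $n$.
\end{cor}

\begin{proof}
Let $\sigma_i$ be the output states, $(E_i)$ the decoding measurement, and $s=(p-1)/p$. Theorem \ref{thm:main} gives $\|\sigma_i\|_p\leq e^{-nsS_p(g)}$. Since $0\leq E_i\leq I$, H\"older's inequality gives $\trace[E_i\sigma_i]\leq(\trace E_i)^se^{-nsS_p(g)}$. We average over $i$, using the concavity of $y\mapsto y^s$ and $\sum_i\trace E_i=d_l^n$. The last statement holds because $S_p(g)\to S(g)$ as $p\to1$.
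\end{proof}

\subsection{Qubits subject to a common rotation}

Let $N=2$, and let $\Theta_t^k$ be the channel defined by formula \eqref{eq:channel} on the whole space $(\C^2)^{\otimes k}$. It describes the transmission of $k$ qubits between two parties whose reference frames have drifted apart by a Brownian rotation.

\begin{prop}
For all $k\geq1$ and $t\geq0$, the Holevo information of $\Theta_t^k$ is additive with every finite dimensional channel, and
\begin{equation}\label{eq:qubits}
C(\Theta_t^k)=\log\sum_{i=0}^{\lfloor k/2\rfloor}\left[\binom ki-\binom k{i-1}\right]\exp C(\Phi_t^{k-2i}),
\end{equation}
where $C(\Phi_t^0)=0$ and $\binom k{-1}=0$.
\end{prop}

\begin{proof}
The representation $U^{\otimes k}$ is an orthogonal sum of irreducible ones. For each $i$, there are $\binom ki-\binom k{i-1}$ summands on which it acts as $(\det U)^i$ times the representation on $\Hs_{k-2i}$. Let $\Pi_\alpha$ be the projections onto the summands. On each of them $\Theta_t^k$ restricts to a Brownian channel $\Phi_\alpha$, whose capacity we denote by $C_\alpha$. The right-hand side of \eqref{eq:qubits} is $\log Z$, with $Z=\sum_\alpha e^{C_\alpha}$. Choosing $\alpha$ with probability $e^{C_\alpha}/Z$, and then an optimal ensemble for $\Phi_\alpha$, shows that $\chi(\Theta_t^k)\geq\log Z$.

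Conversely, let $\sigma$ be an output state of $\Theta_t^k\otimes\Psi$, and write $(\Pi_\alpha\otimes I)\sigma(\Pi_\alpha\otimes I)=\theta_\alpha\sigma_\alpha$. Since $\Pi_\alpha$ commutes with $U^{\otimes k}$, each state $\sigma_\alpha$ with $\theta_\alpha>0$ is an output of $\Phi_\alpha\otimes\Psi$. The operators $\sigma^{1/2}(\Pi_\alpha\otimes I)\sigma^{1/2}$ sum to $\sigma$ and have the same spectra as the $\theta_\alpha\sigma_\alpha$. By concavity, $S(\sigma)\geq\sum_\alpha\theta_\alpha S(\sigma_\alpha)$. Put $\zeta_\alpha=\Pi_\alpha/\trace\Pi_\alpha$ and $\bar\zeta=Z^{-1}\sum_\alpha e^{C_\alpha}\zeta_\alpha$, and let $\zeta$ be as in \eqref{eq:radius}. That inequality gives
\[
D(\sigma\|\bar\zeta\otimes\zeta)\leq\sum_\alpha\theta_\alpha\big[D(\sigma_\alpha\|\zeta_\alpha\otimes\zeta)-C_\alpha+\log Z\big]\leq\log Z+\chi(\Psi).
\]
We conclude as in the proof of Theorem \ref{thm:main}(2).
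\end{proof}

Formula \eqref{eq:qubits} interpolates between $k\log2$ at $t=0$ and $\log\binom k{\lfloor k/2\rfloor}$ as $t\to\infty$. The latter is the value found by Bartlett, Rudolph and Spekkens \cite{BRS03} for parties who share no reference frame.

\subsection{An optical line without phase reference}\label{sec:optical}

Consider $N$ optical modes, with Fock space $\mathcal F=\bigoplus_{k\geq0}\Hs_k$ and total photon number $\hat k$. For $0\leq\eta\leq1$ and $\kappa\geq1$, the attenuator $\mathcal E_\eta$ and the amplifier $\mathcal A_\kappa$ have respective Kraus operators
\[
\sqrt{\frac{(1-\eta)^{|\gamma|}}{\gamma!}}\ \eta^{\hat k/2}\,a^\gamma
\qquad\text{and}\qquad
\sqrt{\frac{(1-1/\kappa)^{|\gamma|}}{\gamma!}}\ (a^*)^\gamma\,\kappa^{-(\hat k+N)/2},
\]
where $\gamma$ runs over multi-indices. The products $\mathcal A_\kappa\mathcal E_\eta$ include thermal loss, noisy amplification and additive Gaussian noise, acting identically on all modes \cite{GHG15}. We add Brownian mixing of the modes and a uniformly random phase, common to all modes. The resulting channel is
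\[
\mathcal N(\rho)=\bigoplus_{l\geq0}\Phi_t^l\big(P_l\,\mathcal A_\kappa\mathcal E_\eta(\rho)\,P_l\big),
\]
where $P_l$ now denotes the projection of $\mathcal F$ onto $\Hs_l$. For $t=0$, such channels were studied in \cite{FRSCG21,Zhu21}, where one finds exact capacities in the absence of loss and thermal noise, and bounds in their presence.

By \eqref{eq:onestep} and the multinomial formula, for $\rho$ supported on $\Hs_k$ and $\rho'$ supported on $\Hs_i$,
\begin{align*}
\mathcal E_\eta(\rho)&=\bigoplus_{i\leq k}B(i|k)\,\Rd_{k\to i}(\rho),&B(i|k)&=\binom ki\eta^i(1-\eta)^{k-i},\\
\mathcal A_\kappa(\rho')&=\bigoplus_{l\geq i}A(l|i)\,\Cl_{i\to l}(\rho'),&A(l|i)&=\binom{l+N-1}{l-i}\frac{(1-1/\kappa)^{l-i}}{\kappa^{i+N}}.
\end{align*}
Let $W(l|k)=\sum_iA(l|i)B(i|k)$ be the probability of receiving $l$ photons when $k$ are sent. By \eqref{eq:intertwine} and Proposition \ref{prop:death}, for $\rho$ supported on $\Hs_k$,
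\begin{equation}\label{eq:N}
\mathcal N(\rho)=\bigoplus_{l\,:\,W(l|k)>0}W(l|k)\,\mathcal N_{k,l}(\rho),
\end{equation}
where $\mathcal N_{k,l}$ is the loss--cloning channel from $\Hs_k$ to $\Hs_l$ with weights
\[
w_j=\frac1{W(l|k)}\sum_{i=j}^{\min(k,l)}A(l|i)\,B(i|k)\,w_{i,j}(t).
\]
Its capacity $C(\mathcal N_{k,l})$ is an explicit finite sum, by Theorem \ref{thm:main} and \eqref{eq:coherent}.

Let $C(\mathcal N,E)$ be the classical capacity of $\mathcal N$ when codewords of length $n$ have mean photon number at most $nE$. An input with mean photon number $E$ gives an output with mean photon number $\kappa\eta E+N(\kappa-1)$, so the output entropy is bounded under the constraint. Under this condition, Holevo's coding theorem \cite{Hol04} states that $C(\mathcal N,E)=\lim_n\chi_n/n$. Here $\chi_n$ is the supremum of the bracket in \eqref{eq:chi} for $\mathcal N^{\otimes n}$, over finite ensembles whose average has mean photon number at most $nE$.

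\begin{thm}
For all $0\leq\eta\leq1$, $\kappa\geq1$, $t\geq0$ and $E>0$,
\[
C(\mathcal N,E)=\sup\Big\{I(\mathbf k:\mathbf l)+\E\,C(\mathcal N_{\mathbf k,\mathbf l})\Big\}.
\]
The supremum is over nonnegative integer random variables $\mathbf k$ with $\E\,\mathbf k\leq E$, the variable $\mathbf l$ has conditional law $W(\cdot|\mathbf k)$, and $I$ is the classical mutual information. Products of the states $\psi^{(k)}$, which have a definite number of photons in a single mode, achieve this capacity.
\end{thm}

\begin{proof}
Let $\mu$ be the law of $\mathbf k$, let $H$ denote the Shannon entropy, and put $s_k=S(\mathcal N(\psi^{(k)}))$. By \eqref{eq:N} and Theorem \ref{thm:main},
\[
s_k=H(W(\cdot|k))+\sum_lW(l|k)\,S_1^{\min}(\mathcal N_{k,l}),
\]
and the quantity to be maximized is
\[
F(\mu)=H(\mathbf l)+\E\log d_{\mathbf l}-\E\,s_{\mathbf k}.
\]
A state on $\mathcal F$ with mean photon number $y$ has entropy $O(\log(2+y))$, so all three terms are finite when $\mu$ has a finite mean. The function $F$ is concave.

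Let first $\rho$ be a state supported on $\Hs_{k_1}\otimes\cdots\otimes\Hs_{k_n}$. Its image under $\mathcal N^{\otimes n}$ is the direct sum of the states $(\mathcal N_{k_1,l_1}\otimes\cdots\otimes\mathcal N_{k_n,l_n})(\rho)$, with weights $\prod_iW(l_i|k_i)$. Theorem \ref{thm:main}(1), applied to each of them, gives
\[
S\big(\mathcal N^{\otimes n}(\rho)\big)\geq s_{k_1}+\cdots+s_{k_n}.
\]
Each of the Kraus operators above shifts $\hat k$ by a fixed amount, so $\mathcal N$ annihilates the off-diagonal blocks between different photon numbers. The output of a general state is therefore a mixture of outputs of the kind just considered.

Now take an admissible ensemble for $n$ uses, and let $\mu_i$ be the law of the photon number of the $i$-th input in the average state. By concavity of the entropy, the mean output entropy is at least $\sum_i\sum_k\mu_i(k)s_k$. The entropy of the average output is at most the sum of the entropies of its $n$ marginals. The $i$-th marginal is block diagonal, so its entropy is at most $H(\mathbf l)+\E\log d_{\mathbf l}$, computed for $\mu_i$. Hence the Holevo quantity of the ensemble is at most
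\[
\sum_{i=1}^nF(\mu_i)\leq nF\Big(\frac1n\sum_{i=1}^n\mu_i\Big).
\]
Since $\frac1n\sum_i\mu_i$ has mean at most $E$, this proves the upper bound.

For the lower bound, suppose first that $\mu$ has finite support. Draw $k$ from $\mu$, and then $\psi^{(k)}$ from a finite ensemble with average $P_k/d_k$. The average output is $\bigoplus_l\mathbb P(\mathbf l=l)\,P_l/d_l$, so the Holevo quantity is exactly $F(\mu)$. Product ensembles then give $\chi_n\geq nF(\mu)$. For a general $\mu$, condition on $\{\mathbf k\leq L\}$, which does not increase the mean, and let $L\to\infty$. The term $\E\,s_{\mathbf k}$ converges, and $H(\mathbf l)+\E\log d_{\mathbf l}$ is lower semicontinuous by Fatou's lemma. Thus $C(\mathcal N,E)\geq F(\mu)$.
\end{proof}

\end{document}
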